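# Evaluation and selection of autoregressive models for out-of-sample prediction when the order is proportional to the sample size

Claude

*Autonomous unpublished manuscript*

We study least-squares autoregressions fitted to one stretch of a stationary Gaussian time series. The number of lags may be as large as any fixed fraction, less than one, of the number $n$ of regression equations. The spectral density is only required to lie between two positive constants. It need not be smooth, and no candidate model need be correct. For each $\alpha<1$, we construct a criterion that estimates the conditional mean squared prediction error on an independent realization to within $(\log n)^{-\alpha}$. This holds with probability tending to one, simultaneously for all orders and uniformly over the spectral densities. Minimizing the criterion is therefore asymptotically as good as using the best order. The criterion is explicit, but it is not designed for practical computation. It rests on an exact identity that replaces two independent realizations by one. We also show that no uniformly consistent criterion exists if the regressors are the lags of a second series and their number is a small fixed fraction of $n$. For Gaussian autoregressions with short memory, we identify the limits of the prediction error and of the residual variance. These limits show that generalized cross-validation is inconsistent at small positive ratios of order to sample size.

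## 1. Introduction

A time series with long seasonal periods or delayed echoes can call for an autoregression whose order is comparable to the length of the record. The estimation error of such a fit does not vanish in large samples. To choose an order, and to report how well the chosen model predicts, one must estimate this error from the record that was used for fitting.

Leeb (2008) solved the corresponding problem for regression with independent Gaussian observations. He showed that generalized cross-validation (GCV) estimates the conditional out-of-sample prediction error uniformly over large families of misspecified models, with dimension proportional to sample size. Here we ask whether the same error can be estimated in autoregression, the problem for which Akaike (1969, 1970) introduced prediction-based model selection. Each single observation still has the kind of distribution that Leeb considers. But the design matrix has on the order of $n^2$ entries and is generated by fewer than $2n$ random variables.

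### 1.1. Classical procedures

Shibata (1980) proved that Akaike's information criterion (AIC) and the final prediction error criterion (FPE) are asymptotically efficient for predicting an independent realization, provided that the largest order is $o(n^{1/2})$. Ing and Wei (2005) treat prediction of the observed realization, with orders up to $n^{1/(2+\delta)}$. See Jirak and Köstenberger (2024) for more general processes. This theory describes situations where the estimation error tends to zero. For orders comparable to sample size, Broersen and Wensink (1993) propose corrections supported by simulation.

In regression, dimensions proportional to sample size go back to Breiman and Freedman (1983) and Leeb (2008). Bellec *et al.* (2023) survey later work on GCV with independent observations. Atanasov, Zavatone-Veth and Pehlevan (2024) correct GCV for ridge regression with correlated rows, under a separable covariance structure that a matrix of lagged values does not have.

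Sample splitting offers no evident remedy. A test stretch has to be at least as long as the order, and removing that much data changes the error to be estimated. Moreover, our assumptions allow substantial correlation between any two stretches of the record.

### 1.2. New approaches

Our main result, Theorem 3.2, states that the prediction error can nevertheless be estimated. It covers all scalar Gaussian series with spectral density between $1/B$ and $B$, and all orders up to $rn$ with $r<1$. The proof has two main ingredients.

The first is an exact identity. For every polynomial in two independent realizations of the series, there is a polynomial in one realization with the same mean, whatever the spectral density. This is a consequence of the Fejér–Riesz theorem, and it supplies the test sample that we do not have.

The second is an approximation of the least-squares coefficients by polynomials of low degree. The obstacle is that the smallest eigenvalue of the sample covariance matrix tends to zero even for white noise (Onatski and Kargin (2024)). We show that the small eigenvalues come from rare, narrow frequency bands, and that the fitted coefficients carry little energy in these bands.

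Estimating a functional through unbiased estimates of an approximating polynomial is an established idea; see Lepski, Nemirovski and Spokoiny (1999) and Kong and Valiant (2018). Our treatment of the rare bands is inspired by the decoupling method of Aizenman and Molchanov (1993). Lemma A.1 is a variant of the subharmonic large sieve (Erdélyi and Lubinsky (2007)). The moment calculation in Section 3.3 follows the method of Hammond and Miller (2005) and Bryc, Dembo and Jiang (2006).

### 1.3. Outline of this paper

Section 2 describes the setting. The criterion is constructed in Section 3.1 and analyzed in Section 3.2. Section 3.3 deals with the classical criteria. Section 4 shows that the main result fails once a second series is involved. The longer proofs are in the Appendix.

## 2. Setting of the analysis

Let $\mu$ be the uniform probability measure on $[-\pi,\pi]$. Consider a stationary Gaussian series $(y_t)$ with mean zero and autocovariances $Ey_ty_{t-h}=\int e^{ih\omega}f(\omega)\,d\mu$. For $B\ge1$, let $\mathcal F(B)$ be the class of spectral densities with
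$$1/B\le f\le B .$$
Fix $r\in(0,1)$, let $1\le K\le rn$, and set $L=n+K$. We observe $y=(y_{1-K},\dots,y_n)'\in\mathbb R^L$. Statements that are uniform over $\mathcal F(B)$ allow $f$ to change with $n$. For instance, they cover a seasonal autoregression of period $K$, for which the first $K-1$ lags have no predictive value.

For $0\le p\le K$, the model of order $p$ is fitted by regressing $y_t$ on $y_{t-1},\dots,y_{t-p}$ for $t=1,\dots,n$. Put
$$Z_p(y)=(y_{t-j})_{1\le t\le n,\;0\le j\le p},\qquad S_p=S_p(y)=Z_p(y)'Z_p(y)/n,\qquad \Gamma_p=ES_p .$$
If $\beta(p)$ is the least-squares estimator, then $a(p)=(1,-\beta(p)')'$ minimizes $a'S_pa$ subject to $a_0=1$. The minimum equals $\mathrm{RSS}(p)/n$, where RSS is the residual sum of squares.

Let $(y^\circ_t)$ be an independent copy of the series. The quantity of interest is
$$\rho^2(p)=E\Big[\Big(y_0^\circ-\sum_{j=1}^p\beta_j(p)y^\circ_{-j}\Big)^2\,\Big|\,y\Big]=a(p)'\Gamma_p\,a(p).$$
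This is the performance measure of Shibata (1980) and of Leeb (2008). We write $\sigma^2(p)=\min_{a_0=1}a'\Gamma_pa$ for the error attainable with known parameters.

Throughout, $|\cdot|$ is the Euclidean norm, $e_0=(1,0,\dots,0)'$, and $\tilde b(\omega)=\sum_jb_je^{ij\omega}$ for a finitely supported sequence $b$.

## 3. Theoretical analysis

### 3.1. Finite-sample results

Let $u,v\in\mathbb R^L$. The function $|\tilde u|^2+|\tilde v|^2$ is an even, non-negative trigonometric polynomial of degree less than $L$. By the Fejér–Riesz theorem (Grenander and Szegő (1958)), there is a vector $u\oplus v\in\mathbb R^L$ with
$$|\widetilde{u\oplus v}|^2=|\tilde u|^2+|\tilde v|^2 .$$
Fix one such vector for each pair. The variables $u'y+v'y^\circ$ and $(u\oplus v)'y$ are centered Gaussian, and both have variance $\int(|\tilde u|^2+|\tilde v|^2)f\,d\mu$. They therefore have the same distribution for every $f$.

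Let $\psi_1,\dots,\psi_L$ be the orthonormal cosine–sine basis of $\mathbb R^L$ at the frequencies $2\pi k/L$. A polynomial $H(y,y^\circ)$ is a linear combination of monomials $\prod_{l\le m}\psi_{k_l}'y\,\prod_{m<l\le d}\psi_{k_l}'y^\circ$. By polarization, such a monomial equals
$$\frac1{2^dd!}\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,(u_s'y+v_s'y^\circ)^d,\qquad u_s=\sum_{l\le m}s_l\psi_{k_l},\quad v_s=\sum_{l>m}s_l\psi_{k_l}. \tag{1}$$
Define $H^*(y)$ by replacing $u_s'y+v_s'y^\circ$ with $(u_s\oplus v_s)'y$ in each term. No term changes its mean, so we have proved the following.

**Proposition 3.1.** *For every polynomial $H$ and every spectral density $f$,*
$$E\,H^*(y)=E\,H(y,y^\circ).$$

We now define the criterion. Fix $\alpha\in(0,1)$, put $\vartheta=(1-\alpha)/8$, and let
$$\lambda_n=(\log n)^{-1+4\vartheta},\qquad t_n=(\log n)^{1+\vartheta},\qquad k_n=\lceil(\log n)^{1-\vartheta}\rceil .$$
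With $T_k$ the Chebyshev polynomial of degree $k$, define the polynomial $\phi_n$ by
$$1-(x+\lambda_n)\phi_n(x)=\frac{T_{k_n}(1-2x/t_n)}{T_{k_n}(1+2\lambda_n/t_n)} .$$
Set
$$g_p=\phi_n(S_p(y))\,e_0,\qquad H_p(y,y^\circ)=g_p'\,S_p(y^\circ)\,g_p,\qquad V_p=\min_{a_0=1}a'(S_p+\lambda_nI)a .$$
The criterion is
$$\hat\rho^2(p)=V_p^2\,H_p^*(y). \tag{2}$$
It is a function of $y$ alone and requires no knowledge of $B$ or $r$. The vector $V_pg_p$ approximates $a(p)$, so $V_p^2H_p$ approximates the test error on a second realization. Passing from $H_p$ to $H_p^*$ removes the need for that realization.

### 3.2. Approximation results

**Theorem 3.2.** *Fix $B\ge1$, $r\in(0,1)$ and $\alpha\in(0,1)$, and let $1\le K=K_n\le rn$. In the Gaussian setting of Section 2,*
$$\sup_{f\in\mathcal F(B)}P_f\Big(\max_{0\le p\le K}|\hat\rho^2(p)-\rho^2(p)|>(\log n)^{-\alpha}\Big)\longrightarrow0\qquad\text{as }n\to\infty .$$

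The following is an immediate consequence.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\hat p$ be the smallest minimizer of $\hat\rho^2(p)$ over $0\le p\le K$. With probability tending to one, uniformly over $\mathcal F(B)$,*
$$\rho^2(\hat p)\le\min_{0\le p\le K}\rho^2(p)+2(\log n)^{-\alpha}\qquad\text{and}\qquad|\hat\rho^2(\hat p)-\rho^2(\hat p)|\le(\log n)^{-\alpha}.$$

These are the counterparts, for autoregressive order selection, of Theorem 3.4 and Corollary 3.5 in Leeb (2008).

The corollary also yields prediction intervals after selection. Given $y$, the error of the selected predictor on the new realization is exactly $N(0,\rho^2(\hat p))$, and $\rho^2(\hat p)\ge1/B$. Hence the normal interval with estimated variance $\hat\rho^2(\hat p)$ has conditional coverage that converges in probability to the nominal level, uniformly over $\mathcal F(B)$.

### 3.3. Other model selectors

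The classical criteria multiply $\mathrm{RSS}(p)/n$ by a non-random factor. We use the definitions in Leeb (2008). As $p/n\to c$, the factors have the following limits.

| Criterion | Limiting factor | Expansion |
|---|---|---|
| GCV and Tukey's criterion | $(1-c)^{-2}$ | $1+2c+3c^2+\cdots$ |
| AICc | $e^{2c/(1-c)}$ | $1+2c+4c^2+\cdots$ |
| AIC | $e^{2c}$ | $1+2c+2c^2+\frac43c^3+\cdots$ |
| FPE | $(1+c)/(1-c)$ | $1+2c+2c^2+2c^3+\cdots$ |

With independent observations, the first factor is the correct one. For an autoregression with short memory there is again a correct factor, but it is a different one.

To describe it, let $\pi$ be a permutation of $\{1,\dots,h\}$. Count the integer points with $1\le t_l\le n$, $0\le i_l\le p$, $i_1=i_{h+1}=0$ and
$$t_l-i_l=t_{\pi(l)}-i_{\pi(l)+1},\qquad l=1,\dots,h. \tag{3}$$
Let $\mathrm{vol}_\pi(c)$ be the limit of this count divided by $n^h$, as $p/n\to c$. We show in the Appendix that exactly one probability measure $\nu_c$ on $[0,\infty)$ has $h$th moment $\sum_\pi\mathrm{vol}_\pi(c)$ for every $h$. Define
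$$v(c)=\Big(\int x^{-1}d\nu_c\Big)^{-1},\qquad w(c)=v(c)^2\int x^{-2}d\nu_c .$$

**Theorem 3.4.** *The functions $v$ and $w$ are finite, positive and continuous on $[0,1)$.*

(i) *Consider a fixed series with $y_t=\sum_{j\ge0}\xi_j\varepsilon_{t-j}$ and $\varepsilon_t=\sum_{j\ge0}\bar\xi_jy_{t-j}$. Assume that the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, that $\xi_0=\bar\xi_0=1$, and that $\sum_jj^b(|\xi_j|+|\bar\xi_j|)<\infty$ for some $b>0$. If $K\le rn$ with $r<1$, then, in probability,*
$$\max_{p\le K}\big|\mathrm{RSS}(p)/n-\sigma^2(p)\,v(p/n)\big|\to0,\qquad\max_{p\le K}\big|\rho^2(p)-\sigma^2(p)\,w(p/n)\big|\to0 .$$

(ii) *As $c\to0$,*
$$v(c)=1-c+\tfrac12c^2-\tfrac12c^3+O(c^4),\qquad w(c)=1+c+\tfrac12c^2+\tfrac12c^3+O(c^4),$$
*and hence $w(c)/v(c)=1+2c+2c^2+2c^3+O(c^4)$.*

Under the assumptions of part (i), the factor $w/v$ gives a criterion that is consistent uniformly in $p$. By part (ii), GCV, Tukey's criterion, AICc and AIC are inconsistent for all sufficiently small $c>0$. FPE agrees with the correct factor through third order; we do not claim that it is exact. For small $c$, the ranking of GCV and FPE is thus the reverse of their ranking under independence.

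Over the whole class $\mathcal F(B)$, all five criteria can also select a poor model.

**Proposition 3.5.** *Let $K=\lfloor cn\rfloor$ with $c>0$ fixed and sufficiently small. There are spectral densities $f_n\in\mathcal F(6)$ such that the order $\hat p$ selected by any of the five criteria in the table satisfies*
$$P_{f_n}\Big(\rho^2(\hat p)\ge\min_{p\le K}\rho^2(p)+c/7\Big)\to1 .$$

## 4. Limits of the approach

### 4.1. Regression on the lags of a second series

Proposition 3.1 uses the fact that the series is scalar. The next result shows that this restriction reflects the problem itself.

Let $\mathcal G$ be the class of centered, stationary, bivariate Gaussian series $(y_t,x_t)$ whose spectral density matrix has all its eigenvalues in $[1,3]$. Observe both components for $1-K\le t\le n$, and regress $y_t$ on $x_{t-1},\dots,x_{t-K}$ for $t=1,\dots,n$. Let $\rho^2$ be the conditional mean squared error of this fit on an independent realization.

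**Theorem 4.1.** *Let $K=\lfloor cn\rfloor$ with $c>0$ fixed and sufficiently small. Then*
$$\liminf_{n\to\infty}\ \inf_{\hat E}\ \sup_{\mathcal G}\ P\big(|\hat E-\rho^2|>c/100\big)\ge1/3,$$
*where the infimum is over all estimators.*

### 4.2. Discussion

Theorems 3.2 and 4.1 separate two problems that look alike. With bounded spectra and no further regularity, the prediction error is estimable when a Gaussian series is regressed on its own past. It is not estimable in general when the series is regressed on the past of another one.

Criterion (2) establishes estimability, but it involves $n^{O(k_n)}$ terms and our bound on its error decreases slowly. We do not know whether the logarithmic rate can be improved. Non-Gaussian series, arbitrary subsets of lags, and forecasts for the observed realization are not covered by our results.

## Appendix: Proofs

We identify the time indices $1-K,\dots,n$ with $\mathbb Z_L$. We write $*$ for convolution, which is circular on $\mathbb Z_L$, and $\check b_k=L^{-1/2}\tilde b(2\pi k/L)$ for the unitary Fourier transform. Note that $L\le2n$. If $x\in\mathbb R^L$ is centered Gaussian with covariance at most $BI$, then
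$$|x*b|^2=L\sum_k|\check x_k|^2|\check b_k|^2,\qquad P\big(\max_k|\check x_k|^2>C_0B\log n\big)\le1/n \tag{4}$$
for an absolute constant $C_0$. We also use four classical facts.

* **(F1)** An $N\times N$ Toeplitz matrix with continuous symbol $g>0$ has determinant at least $\exp(N\int\log g\,d\mu)$ (Grenander and Szegő (1958)).
* **(F2)** A polynomial $F$ in a Gaussian vector with covariance at most $BI$ satisfies $\|F-EF\|_4\le C\sqrt B\,\|\,|\nabla F|\,\|_4$ (Pisier (1986)).
* **(F3)** A quadratic form $F$ in such a centered vector, with matrix $A$, satisfies $\|F-EF\|_6\le CB\|A\|_{\mathrm{HS}}$.
* **(F4)** Restricting Fourier coefficients to an interval is a bounded operation on $L^3(\mu)$, uniformly over intervals (M. Riesz; see Zygmund (1959)).

Constants denoted by $C$ may depend on $r$, $B$ and on exponents that have been fixed. They never depend on $n$, $K$, $p$, $f$, $\delta$ or $\lambda$. We always assume that $n$ is sufficiently large.

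### A.1. Auxiliary results

**Lemma A.1.** *Let $b$ be supported on $P$ consecutive integers, and put $u=\log(1+|\tilde b|^2)$. Let $J$ be a subset of $g\ge1$ equally spaced points on the circle. For every $R>0$,*
$$\sum_{\omega\in J}u(\omega)\le(g+8/R)\int u\,d\mu+2PR\,|J| .$$

**Proof.** We may take the support to be $\{0,\dots,P-1\}$. Then $u$ extends to a subharmonic function on $\mathbb C$ that is bounded in the upper half-plane. At $z=\omega-ih$ with $h>0$,
$$u(z)-2Ph=\log\big(|e^{-iPz}|^2+|e^{-iPz}\tilde b(z)|^2\big),$$
which is subharmonic and bounded above. Hence $u(\omega\pm ih)$ is at most $2Ph$ plus the Poisson integral of $u|_{\mathbb R}$ at height $h$.

Averaging over the disc of radius $R$ about a real point gives $u\le\mathcal K*u+2PR$. Here
$$\mathcal K=\frac1{\pi R^2}\int_{-R}^R\mathbf 1_{[-\sqrt{R^2-h^2},\sqrt{R^2-h^2}]}*\mathrm{Poi}_{|h|}\,dh ,$$
where $\mathrm{Poi}_h$ is the Poisson kernel. This is a probability density on $\mathbb R$ with total variation at most $4/(\pi R)$. Its sum over a lattice of spacing $2\pi/g$ is therefore at most $g/(2\pi)+4/(\pi R)$. Since $u\ge0$ is periodic, summing $\mathcal K*u$ over all $g$ points gives the claim. $\square$

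In the next three results, $x$ and $y$ are jointly Gaussian, centered vectors in $\mathbb R^L$ with
$$B^{-1}I\le\mathrm{Cov}(x)\le BI,\qquad\mathrm{Cov}(y)\le BI .$$
Autoregression is the case $x=y$.

**Lemma A.2.** *Fix $M\ge3$. There are $\delta_0,c_0>0$ such that the following holds for $1/n\le\delta\le\delta_0$ and $\Lambda=\log(1/\delta)$. There are sets $J_i=-J_i\subset\mathbb Z_L$ and events $\mathcal E_i$, $i\in\mathbb Z_L$, with these properties.*

(i) *Each $J_i$ has at most $C\Lambda$ elements, and each $k$ lies in at most $C\Lambda$ of the $J_i$.*

(ii) *The event $\mathcal E_i$ is determined by $(\check x_k)_{k\in J_i}$, and $P(\mathcal E_i)\le e^{-c_0\Lambda^2}$.*

(iii) *For all real $d$ supported on $\{0,\dots,K\}$,*
$$\delta^2|d|^2\le\frac2n\sum_{t=1}^n(x*d)_t^2+Q_\delta(d),$$
*where*
$$Q_\delta(d)=4\delta^M\sum_k(1+|\check x_k|^2)|\check d_k|^2+\sum_i\mathbf 1_{\mathcal E_i}\sum_{k\in J_i}|\check d_k|^2 .$$

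**Proof.** *Step 1: a bank of filters.* Put
$$q=\lfloor(1-r)n/4\rfloor,\qquad P=K+q,\qquad N=n-q+1,\qquad\eta=(1-r)/8 .$$
Then $P+4\eta n\le N\le n$ and $P\ge n/C$.

Let $\ell=\lceil M\Lambda\rceil$ and $m=\lfloor q/\ell\rfloor$. Let $w$ be the $\ell$-fold convolution of the indicator of $m$ consecutive integers, shifted into $\{1,\dots,q\}$ and scaled so that $|w|=1$. For $|\omega|\le\pi$,
$$|\tilde w(\omega)|\le\sqrt q\,\min\{1,\pi/(m|\omega|)\}^\ell .$$
Put $\theta_i=2\pi i/L$ and $w^i_j=\sqrt2\,w_j\cos(j\theta_i)$. Let $I_i$ be the set of frequencies within distance $e\pi/m$ of $\theta_i$ or $-\theta_i$. Since $2q<L$, we have, for all $j$, $j'$ and $\omega$,
$$\frac1L\sum_iw^i_jw^i_{j'}=w_j^2\mathbf 1\{j=j'\},\qquad\frac1L\sum_i|\tilde w^i(\omega)|^2\mathbf 1\{\omega\notin I_i\}\le C\ell e^{-2\ell}\le\delta^M. \tag{5}$$
Let $J_i=\{k\in\mathbb Z_L:2\pi k/L\in I_i\}$ and $J_i'=\{k\in\mathbb Z_P:2\pi k/P\in I_i\}$. Then (i) holds, and $D=|J_i'|\le C\Lambda$.

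For real $b$ supported on $\{1,\dots,P\}$, put
$$\tau_i(b)=\frac1L\sum_{k\notin J_i}|\tilde b(2\pi k/L)|^2+\frac1P\sum_{k\notin J_i'}|\tilde b(2\pi k/P)|^2 .$$
Let $\mathcal B_i$ be the set of such $b$ with $|b|=1$ and $\tau_i(b)\le\delta^2$.

Let $x^i$ be the projection of $x$ onto the frequencies in $J_i$. Let $A_ib$ be the restriction of $x^i*b/\sqrt n$ to the $N$ indices in $\mathcal T=\{q+1,\dots,n+1\}$. At these indices the convolution does not wrap around. Define
$$\mathcal E_i=\{|A_ib|<\delta\text{ for some }b\in\mathcal B_i\}.$$

*Step 2: proof of (iii).* For $b=w^i*d$, the definitions give
$$\delta^2|b|^2\le|A_ib|^2+\tau_i(b)+\mathbf 1_{\mathcal E_i}|b|^2 .$$
By (4) and $|\tilde w^i|^2\le2q$,
$$|A_ib|^2\le\frac2n\sum_{t\in\mathcal T}(x*b)_t^2+4\sum_{k\notin J_i}|\check x_k|^2|\check b_k|^2,\qquad|b|^2\le\tau_i(b)+2q\sum_{k\in J_i}|\check d_k|^2 .$$
Now average over $i$. By the first part of (5), $|b|^2$ averages to $|d|^2$, and $\sum_{\mathcal T}(x*b)_t^2$ averages to at most $\sum_{t=1}^n(x*d)_t^2$. By the second part, $\tau_i(b)$ averages to at most $2\delta^M|d|^2$, and $\sum_{k\notin J_i}|\check x_k|^2|\check b_k|^2$ to at most $\delta^M\sum_k|\check x_k|^2|\check d_k|^2$. This proves (iii).

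*Step 3: a fixed vector.* Fix $b\in\mathcal B_i$, and put $s=\Lambda^2$ and $\kappa=Bns^2\delta^2$. Because $\mathrm{Cov}(x)\ge I/B$,
$$\mathrm{Cov}(A_ib)\ge(T-T')/(Bn)\ge0 .$$
Here $T$ is the $N\times N$ Toeplitz matrix with symbol $|\tilde b|^2$. The matrix $T'\ge0$ is the contribution to $T$ of the frequencies outside $J_i$, so $\operatorname{tr}T'\le N\delta^2\le\kappa$.

Apply Markov's inequality to $\exp(-|A_ib|^2/(2s^2\delta^2))$, and then use (F1). With $u=\log(1+|\tilde b|^2/\kappa)$, we get
$$P(|A_ib|\le s\delta)\le\frac{e^{1/2}}{\det(I+(T-T')/\kappa)^{1/2}}\le\frac e{\det(I+T/\kappa)^{1/2}}\le e\cdot\exp\Big(-\frac N2\int u\,d\mu\Big). \tag{6}$$

We bound $\int u\,d\mu$ from below in two ways. Expand $b$ in the orthonormal cosine–sine basis of $\mathbb R^P$. Divide the $D$ coordinates belonging to $J_i'$ by $\delta$, and round them to obtain $z(b)\in\mathbb Z^D$. Then $1+z_k(b)^2\le Cs^2e^{u(2\pi k/P)}$. Lemma A.1, with $g=P$ and $R=8/(\eta n)$, yields
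$$(P+\eta n)\int u\,d\mu\ge\sum_{k\in J_i'}\log(1+z_k(b)^2)-D\log(Cs^2).$$

Next, some $k\in J_i'$ has $|\tilde b(2\pi k/P)|^2\ge P/(2D)$. At this point $u\ge\Lambda$, if $\delta_0$ is small. Lemma A.1, with $g=1$ and $R=\Lambda/(4P)$, yields $n\int u\,d\mu\ge\Lambda^2/66$.

Since $N\ge(1+\eta)(P+\eta n)+\eta n$, inequality (6) becomes
$$P(|A_ib|\le s\delta)\le(Cs^2)^D\,e^{-\eta\Lambda^2/132}\prod_{k\in J_i'}(1+z_k(b)^2)^{-(1+\eta)/2}. \tag{7}$$

*Step 4: the union bound.* For each value $z$ taken by $z(\cdot)$ on $\mathcal B_i$, choose a representative $b_z\in\mathcal B_i$. If $z(b)=z$, then $|b-b_z|\le\delta(\sqrt D+2)$.

Outside an event of probability at most $C\Lambda e^{-\Lambda^2/(4B)}$, we have $\max_{k\in J_i}|\check x_k|\le\Lambda$, and so $\|A_i\|\le\sqrt2\Lambda$. In that case, $\mathcal E_i$ implies $|A_ib_z|\le s\delta$ for some $z$. The product in (7) has sum at most $C^D$ over $\mathbb Z^D$. Hence
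$$P(\mathcal E_i)\le C\Lambda e^{-\Lambda^2/(4B)}+\exp(C\Lambda\log\Lambda-\eta\Lambda^2/132),$$
which gives (ii) for small $\delta_0$. $\square$

Let $Y=(y_1,\dots,y_n)'$ and $X=(x_{t-j})_{t\le n,\,1\le j\le p}$. Let $G$ be a non-random symmetric matrix, indexed by $0,\dots,K$, with $B^{-1}I\le G\le BI$. Vectors are padded with zeros where necessary. Write $a=(1,-\beta')'$, and let $\beta^\lambda(p)$ and $a^\lambda(p)$ minimize
$$\Phi(a)=|a_0Y-X\beta|^2/n+\lambda\,a'Ga$$
over $\beta\in\mathbb R^p$. The residual $\zeta=Y-X\beta^\lambda$ satisfies
$$X'\zeta/n=-\lambda\,(Ga^\lambda)_{1,\dots,p}. \tag{8}$$
Let $\mathcal P$ be a non-empty subset of $\{0,\dots,K\}$.

**Lemma A.3.** *For $0<\lambda\le1$ and $\delta$ as in Lemma A.2,*
$$E\max_{p\in\mathcal P}Q_\delta(\beta^\lambda(p))\le C\lambda^{-3}\delta^M\log^2(2|\mathcal P|).$$

**Proof.** Write $\beta=\beta^\lambda(p)$. Define the energy at frequency $k$ by
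$$\mathsf e_k(p)=|\check\beta_k|^2+|\check\zeta_k|^2/n+1/n .$$

*Step 1: total energy.* The vectors $a^\lambda(p)$ minimize one quadratic form over nested affine spaces. Thus, for $p<p'$,
$$\Phi(a^\lambda(p)-a^\lambda(p'))=\Phi(a^\lambda(p))-\Phi(a^\lambda(p')).$$
Also, $\Phi(a^\lambda(p))\le|Y|^2/n+B$. The form $\Phi$ dominates $(\lambda/B)(|\beta|^2+|\zeta|^2/n)$, where $\beta$ and $\zeta$ are regarded as linear functions of $a$.

Enumerate $\mathcal P$ in increasing order. As in the Rademacher–Menshov inequality, write each $a^\lambda(p)$ as the first vector plus at most one increment from each dyadic level. There are at most $C\log(2|\mathcal P|)$ levels, and the values of $\Phi$ at the increments of one level telescope. The Cauchy–Schwarz inequality gives
$$E\sum_k\max_{p\in\mathcal P}\mathsf e_k(p)\le C\lambda^{-1}\log^2(2|\mathcal P|). \tag{9}$$

*Step 2: perturbing the data.* Take weights $0\le\kappa_k\le2B^4$ and put $W(x,y)=\max_{p\in\mathcal P}\sum_k\kappa_k\mathsf e_k(p)$. Let $\Delta^x,\Delta^y$ be real vectors with $|\check\Delta^x_k|^2,|\check\Delta^y_k|^2\le t^2\kappa_k$ for all $k$. We claim that
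$$W(x+\Delta^x,y+\Delta^y)\le C(1+t^2/\lambda^2)\,W(x,y). \tag{10}$$

Fix $p$. Let $X_1$, $\beta+d$ and $\zeta_1$ be the design, the minimizer and the residual for the perturbed data. Let $o$ be the restriction of $\Delta^y-\Delta^x*\beta$ to $\{1,\dots,n\}$, so that $\zeta_1=\zeta+o-X_1d$. Subtracting the two versions of (8) gives
$$|X_1d|^2/n+\lambda\,d'Gd=\langle X_1d,o\rangle/n+\langle\Delta^x*d,\zeta\rangle/n .$$
With $W=W(x,y)$, Parseval's identity gives
$$|o|^2/n\le4t^2W,\qquad|\langle\Delta^x*d,\zeta\rangle|/n\le\sqrt2\,t\,|d|\sqrt W .$$
It follows that $|d|^2+|\zeta_1-\zeta|^2/n\le Ct^2W/\lambda^2$, which proves (10).

*Step 3: resampling a band.* Let $J=-J$ be non-empty, and let $\Pi$ be the projection onto the frequencies in $J$. Let $\varphi_k$ be the complex unit vector with $\check b_k=\varphi_k'b$. Take
$$\kappa_k=B^2\big(|\Pi\,\mathrm{Cov}(x)\varphi_k|^2+|\Pi\,\mathrm{Cov}(x,y)\varphi_k|^2\big).$$
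Then $\kappa_k\le2B^4$ for all $k$, and $\kappa_k\ge1$ for $k\in J$.

Write $(x,y)$ as a linear function of $U=\Pi x$ plus a Gaussian vector independent of $U$. Replace $U$ by an independent copy $U_1$, and call the result $(x_1,y_1)$. This pair has the law of $(x,y)$ and is independent of $U$. The covariance of $U$ is at least $I/B$ on the range of $\Pi$. Hence $x-x_1$ and $y-y_1$ satisfy the hypothesis of Step 2 with $t=|U-U_1|$.

The event $|U_1|^2\le2B|J|$ has probability at least $1/2$ and is independent of $(x,y)$. Restricting to this event and applying (10), we obtain, for every function $F(U)\ge0$,
$$E[F\,W(x,y)]\le C\lambda^{-2}E\big[F\cdot(|J|+|U|^2)\big]\,EW(x_1,y_1)\le C\lambda^{-2}|J|\,\|F\|_2\,EW . \tag{11}$$

Apply (11) with $J=\{\pm k\}$ and $F=1+|\check x_k|^2$, and with $J=J_i$ and $F=\mathbf 1_{\mathcal E_i}$. If a family of sets $J$ covers each frequency at most $m$ times, then for each $k$ the corresponding weights $\kappa_k$ sum to at most $2B^4m$. Therefore
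$$E\max_{p\in\mathcal P}Q_\delta(\beta^\lambda(p))\le C\lambda^{-2}\big(\delta^M+\Lambda^2e^{-c_0\Lambda^2/2}\big)\,E\sum_k\max_{p\in\mathcal P}\mathsf e_k(p).$$
Now use (9). $\square$

**Proposition A.4.** *Fix $\epsilon\in(0,1)$. Put $\chi=0$ if $G=I$, and $\chi=1$ otherwise. There is $\lambda_0>0$ such that the following holds for $1/n\le\lambda\le\lambda_0$. With probability at least $1-2/n$,*
$$|\beta^0(p)-\beta^\lambda(p)|\le C\lambda^{1-\epsilon}\big(\chi+|\beta^\lambda(p)|\big)+Z\qquad\text{for all }p\in\mathcal P,$$
*where $Z\ge0$ is a random variable with $EZ\le C\lambda^5\log(2|\mathcal P|)$.*

**Proof.** Take $M=28/\epsilon$. Let $\lambda^{(j)}=2^{-j}\lambda$ for $0\le j\le j_*$, where $1/n\le\lambda^{(j_*)}<2/n$, and let $\lambda^{(j_*+1)}=0$. Write $\beta^{(j)}$ for the corresponding minimizers. Put $d_j=\beta^{(j+1)}-\beta^{(j)}$ and $\delta_j=(\lambda^{(j)})^{\epsilon/2}$.

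Subtracting two versions of (8) gives
$$|Xd_j|^2/n\le C\lambda^{(j)}|d_j|\,(\chi+|\beta^{(j)}|).$$
By Lemma A.2(iii),
$$|d_j|\le C(\lambda^{(j)})^{1-\epsilon}(\chi+|\beta^{(j)}|)+Z_j,\qquad Z_j=\delta_j^{-1}\max_{p\in\mathcal P}Q_{\delta_j}(d_j)^{1/2}. \tag{12}$$
The form $Q_\delta$ is non-negative and quadratic. So, for $j<j_*$, Lemma A.3 gives $EZ_j\le C(\lambda^{(j)})^5\log(2|\mathcal P|)$.

For $j=j_*$, we have $\delta_j\le(2/n)^{\epsilon/2}$. With probability at least $1-2/n$, none of the events $\mathcal E_i$ for this $\delta_j$ occurs and $\max_k|\check x_k|^2\le C\log n$. Then $Q_{\delta_j}(d)\le\delta_j^2|d|^2/2$ for all $d$. So $X$ has full rank, and (12) holds for $j_*$ without its last term.

Since $\sum_j(\lambda^{(j)})^{1-\epsilon}\le C\lambda^{1-\epsilon}$, the discrete Gronwall inequality gives the claim with $Z=C\sum_{j<j_*}Z_j$. $\square$

Taking $\lambda=\lambda_0$ and $|\mathcal P|=1$ shows that
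$$|\beta^0(p)|\ \text{is bounded in probability, uniformly in }p\text{ and in the distribution.} \tag{13}$$

**Lemma A.5.** *In the setting of Section 3.1, let $F$ be one of $H_p^*(y)$, $g_p'\Gamma_pg_p$, $e_0'g_p$, or $e_0'S_p^he_0$ with $h\le2k_n$. Then $\|F-EF\|_4\le n^{-1/2+o(1)}$, uniformly in $p\le K$ and $f\in\mathcal F(B)$.*

**Proof.** Consider a product $e_0'S^{(1)}\cdots S^{(h)}e_0$ with $h\le2k_n$, where each factor is $S_p(y)$ or $S_p(y^\circ)$. Expand each of the $2h$ matrices $Z_p$ by means of $Z_p(y)=\sum_k(\psi_k'y)Z_p(\psi_k)$. This gives a sum of monomials with coefficients
$$c(k_1,\dots,k_{2h})=n^{-h}e_0'Z_p(\psi_{k_1})'Z_p(\psi_{k_2})\cdots Z_p(\psi_{k_{2h}})e_0 .$$

The matrix $Z_p(\psi_k)$ is circular convolution with $\psi_k$, placed between two projections onto intervals. In the complex Fourier basis:

* convolution with $\psi_k/\sqrt n$ is diagonal, with at most two non-zero entries, each of modulus at most $\sqrt2$;
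* each frequency occurs for at most two values of $k$;
* a projection onto an interval has absolute row and column sums at most $C\log n$;
* all entries of $e_0$ have modulus $L^{-1/2}$.

Consequently, for every position $l$ and every $k$,
$$\sum_{k_1,\dots,k_{2h}:\,k_l=k}|c(k_1,\dots,k_{2h})|\le(C\log n)^{2h}/L. \tag{14}$$

The starred version of the product has the form $F^*=\sum_jc_j(w_j'y)^{2h}$. Each $w_j=u_s\oplus v_s$ satisfies $|\tilde w_j|\le\sum_l|\tilde\psi_{k_l}|$ and $|w_j|\le2h$. The usual bound on the Dirichlet kernel gives $\sum_k|\tilde\psi_k(\omega)|\le C\sqrt L\log n$. With (14), this shows that
$$\sup_\omega\sum_j|c_j|\,|\tilde w_j(\omega)|\le2h\,(C\log n)^{2h+1}L^{-1/2}.$$
By Parseval's identity and Minkowski's inequality,
$$\|\,|\nabla F^*|\,\|_4\le\sup_\omega\sum_j2h\,|c_j|\,|\tilde w_j(\omega)|\,\|(w_j'y)^{2h-1}\|_4\le(Ch\log n)^{Ch}n^{-1/2}.$$
This is $n^{-1/2+o(1)}$, because $k_n\log\log n=o(\log n)$. The same calculation applies to the unstarred form (1), since $\tilde u_s$ and $\tilde v_s$ obey the same pointwise bound. In both cases (F2) gives the required bound for a single product.

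The polynomial $\phi_n$ has degree less than $k_n$ and is bounded by $2/\lambda_n$ on $[0,1]$. So its coefficients have absolute sum at most $C^{k_n}/\lambda_n=n^{o(1)}$. Summing over products proves the claim for $H_p^*$, $H_p$ and $e_0'g_p$. Finally, $g_p'\Gamma_pg_p=E[H_p\mid y]$, and conditional expectation is a contraction in $L^4$. $\square$

The last lemma is needed only for the two counterexamples.

**Lemma A.6.** *Let $p=K=\lfloor cn\rfloor$ with $c\le1/2$. Suppose that, given a possibly random parameter, $(y_t,x_t)$ is centered, stationary and Gaussian, with both marginal spectral densities at most $B$. Let $\gamma_h^x$ and $\gamma_h$ be the conditional means of $x_tx_{t-h}$ and $y_tx_{t-h}$. Suppose that, for a constant $0<\tau\le B$ and all complex weights $|z_h|\le2$,*
$$\Big\|\sum_{|h|<K}z_h(\gamma^x_h-\tau\mathbf 1\{h=0\})\Big\|_6+\Big\|\sum_{h=1}^Kz_h\gamma_h\Big\|_6\le C\sqrt c. \tag{15}$$
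*Put $\hat\gamma=X'Y/n$ and $\Gamma^x=(\gamma^x_{i-j})_{i,j\le K}$. Then, with constants independent of $c$,*
$$E|\hat\gamma|\le C\sqrt c,\qquad E|(X'X/n-\tau I)\hat\gamma|+E|(\Gamma^x-\tau I)\hat\gamma|\le Cc .$$

**Proof.** Let $\Psi(\omega)=\sum_h\hat\gamma_he^{ih\omega}$. This is a quadratic form in the data with Hilbert–Schmidt norm $O(\sqrt c)$. By (F3) and (15), $\|\Psi(\omega)\|_6\le C\sqrt c$ for each $\omega$. This gives the first bound.

Extend $x_{1-K},\dots,x_{n-1}$ by zeros. Let $X_-$ and $X_+$ be the additional rows of the design for $t\le0$ and for $t>n$. Then
$$(X'X+X_-'X_-+X_+'X_+)/n-\tau I$$
is a Toeplitz matrix. Let $\Theta$ be its symbol of degree less than $K$. The conditional mean of $\Theta(\omega)$ is
$$\sum_{|h|<K}\frac{L-1-|h|}n\,\gamma_h^xe^{ih\omega}-\tau .$$
So (F3) and (15) also give $\|\Theta(\omega)\|_6\le C\sqrt c$. This matrix maps $\hat\gamma$ to a vector of norm at most $\|\Theta\Psi\|_{L^2(\mu)}$, whose mean is $O(c)$ by Hölder's inequality. The same argument applies to $\Gamma^x-\tau I$.

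Each $X_\pm$ is convolution with a data segment $x^\pm$ of length less than $K$, followed by restriction to an interval. By (F4) and Hölder's inequality,
$$|X_\pm'X_\pm\hat\gamma|/n\le Cn^{-1}\|\tilde x^\pm\|_{L^6(\mu)}^2\|\Psi\|_{L^6(\mu)} .$$
The right-hand side has mean $O(c^{3/2})$. $\square$

### A.2. Proofs of main results

**Proof of Theorem 3.2.** Take $x=y$, $G=I$ and $\lambda=\lambda_n$. Call a quantity negligible if it is $o((\log n)^{-A})$ for every $A$. All bounds in this proof hold simultaneously for $p\le K$, with probability tending to one uniformly over $\mathcal F(B)$.

For $0\le u\le1$, we have $T_k(1+2u)\ge e^{k\sqrt u}/2$. Hence
$$\sup_{0\le x\le t_n}|\phi_n(x)-(x+\lambda)^{-1}|\le2\lambda^{-1}\exp\big(-(\log n)^{\vartheta/2}\big),$$
which is negligible. By (4), $\|S_p\|\le t_n$. So $g_p$ differs negligibly from $\bar g_p=(S_p+\lambda I)^{-1}e_0$. Moreover,
$$|\bar g_p|\le1/\lambda,\qquad V_p=1/(e_0'\bar g_p)\le2B+1,\qquad a^\lambda(p)=V_p\bar g_p .$$

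Apply Lemma A.5, Markov's inequality and a union bound over $p$. Each of $H_p^*$, $g_p'\Gamma_pg_p$ and $e_0'g_p$ is then within $n^{-1/5}$ of its mean. The first two have the same mean, by Proposition 3.1. Writing $\rho_\lambda^2(p)=a^\lambda(p)'\Gamma_pa^\lambda(p)$, we conclude that

(a) $\hat\rho^2(p)-\rho_\lambda^2(p)$ is negligible;

(b) $V_p$ and $\rho^2_\lambda(p)$ differ negligibly from non-random numbers.

Since $|\beta^\lambda(p)|\le|\beta^0(p)|$, statement (13) shows that the non-random numbers in (b) are uniformly bounded. Hence $\max_p|\beta^\lambda(p)|\le C$.

Recall that $\lambda=(\log n)^{-(1+\alpha)/2}$. Choose $\epsilon$ so small that $\lambda^{1-\epsilon}=o((\log n)^{-\alpha})$. Apply Proposition A.4 with $\mathcal P=\{0,\dots,K\}$, and note that $\lambda^5\log n\le(\log n)^{-3/2}$. We obtain
$$\max_p|\beta^0(p)-\beta^\lambda(p)|=o((\log n)^{-\alpha}).$$
Because $\|\Gamma_p\|\le B$, the same bound holds for $\max_p|\rho^2(p)-\rho_\lambda^2(p)|$. Together with (a), this proves the theorem. $\square$

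Since $0\le V_p-\mathrm{RSS}(p)/n\le\lambda_n|a(p)|^2$, the proof also shows that
$$\rho^2(p)\text{ and }\mathrm{RSS}(p)/n\text{ are within }o_P(1)\text{ of non-random numbers, simultaneously for }p\le K. \tag{16}$$

**Proof of Theorem 3.4.** The spectral density in part (i) is bounded above and away from zero. By (16), it suffices to prove convergence along an arbitrary sequence $p=p_n$. Passing to subsequences, we may assume that $p/n\to c$ and that $\sigma^2(p)$ converges. Take $G=\Gamma_K$ and write
$$V^\lambda(p)=\min_{a_0=1}a'(S_p+\lambda\Gamma_p)a .$$

*Step 1: standard white noise.* Apply Wick's formula to
$$e_0'S_p^he_0=n^{-h}\sum_{t,i}\prod_{l=1}^hy_{t_l-i_l}\,y_{t_l-i_{l+1}},\qquad i_1=i_{h+1}=0 .$$
A pairing links the indices $l$ into cycles, say $m$ of them. Within a cycle, one $t_l$ determines the others, subject to one condition $\sum\pm(i_{l+1}-i_l)=0$.

The only linear relation among the increments $i_{l+1}-i_l$ is that they sum to zero. So the $m$ conditions are independent unless the signs are constant in every cycle. If they are independent, there are $O(n^{h-1})$ solutions. The pairings with constant signs are exactly those in (3). For these, lattice point counting gives a limit $\mathrm{vol}_\pi(c)$, which is the volume of a polytope and is continuous in $c$. Counting the free variables gives
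$$\mathrm{vol}_\pi(c)\le(2c)^{h-m}. \tag{17}$$

The limiting moments are thus at most $2^hh!$. They determine a measure $\nu_c$, which is weakly continuous in $c$. By Lemma A.5, the spectral measure of $S_p$ at $e_0$ converges weakly to $\nu_c$ in probability. For fixed $\lambda>0$, it follows that
$$V^\lambda(p)\to v_\lambda(c):=\Big(\int(x+\lambda)^{-1}d\nu_c\Big)^{-1}.$$
Put $w_\lambda=\partial v_\lambda/\partial\lambda=v_\lambda^2\int(x+\lambda)^{-2}d\nu_c$.

*Step 2: short memory.* We show that $V^\lambda(p)-\sigma^2(p)v_\lambda(c)\to0$ in probability. If $p\le n^{1/3}$, then $E\|S_p-\Gamma_p\|_{\mathrm{HS}}^2\to0$. Since $\nu_0$ is the point mass at one, the claim follows.

Now let $p>n^{1/3}$, so that $\sigma^2(p)\to\sigma^2$. Truncate $\xi$ and $\bar\xi$ at $q=\lfloor n^{1/4}\rfloor$. The series $y-\xi^{(q)}*\varepsilon$ and $\varepsilon-\bar\xi^{(q)}*y$ have spectral densities $O(q^{-2b})$. By (4), their matrices $Z_p$ have operator norm $o_P(\sqrt n)$. For fixed $\lambda$, the minimizers have norm $O_P(1)$.

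Convolve the minimizer for $y$ with $\xi^{(q)}$, and the minimizer for $\varepsilon$ with $\bar\xi^{(q)}$. Using these as trial vectors gives
$$V^\lambda_\varepsilon(p+q)-o_P(1)\le V^\lambda(p)\le V_\varepsilon^\lambda(p-q)+o_P(1),$$
where $V_\varepsilon^\lambda$ refers to the series $\varepsilon$. Both bounds tend to $\sigma^2v_\lambda(c)$ by Step 1.

The function $V^\lambda(p)$ is concave in $\lambda$, with derivative $a^\lambda(p)'\Gamma_pa^\lambda(p)$. Its limit is differentiable. Therefore
$$a^\lambda(p)'\Gamma_pa^\lambda(p)-\sigma^2(p)w_\lambda(c)\to0$$
in probability.

*Step 3: removing the penalty.* Use (13), the inequality $a^\lambda(p)'\Gamma_pa^\lambda(p)\le\rho^2(p)$, and Proposition A.4 with $|\mathcal P|=1$ and $\epsilon=1/2$. They give $|a^0-a^\lambda|=O_P(\lambda^{1/2})$, uniformly in $p$.

For white noise, this shows that $w_\lambda$ is bounded and converges as $\lambda\to0$, with error $O(\lambda^{1/2})$ uniformly on $[0,r]$. Hence $v_\lambda$ converges with error $O(\lambda)$. Both limits are continuous, and the limit of $w_\lambda$ is at least one.

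To see that the limit of $v_\lambda$ is positive, apply Lemma A.2(iii) to $d=a^\lambda$, for white noise, with $\delta=\lambda^{1/4}$ and $M=56$. This gives $\lambda^{1/2}\le2V^\lambda+Q_\delta(a^\lambda)$. By Lemma A.3 and the bound $EQ_\delta(e_0)\le C\delta^M$, the last term has mean $O(\lambda^{11})$. So $v_\lambda\ge\lambda^{1/2}/4$ for small $\lambda$. The limit is then at least $\lambda^{1/2}/4-C\lambda>0$.

Monotone convergence now identifies the two limits as $v$ and $w$. Since $0\le V^\lambda(p)-\mathrm{RSS}(p)/n\le\lambda\rho^2(p)$, part (i) follows on letting $n\to\infty$ and then $\lambda\to0$.

*Step 4: the expansions.* Put $m_h=\int(x-1)^hd\nu_c$. Replacing $S_p$ by $S_p-I$ in Step 1 removes the permutations that have a fixed point. So $m_1=0$, $m_2=c$, and $m_h=O(c^{\lceil h/2\rceil})$ by (17). The other contributions through order $c^3$ are as follows.

* For $h=3$, one cycle forces all $t_l$ to be equal and contributes $c^2$. For the other, the $t_l$ have range $\max(i_2,i_3)$, and the contribution is $c^2(1-2c/3)$.
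* For $h=4$, the permutations $(12)(34)$ and $(14)(23)$ contribute $c^2$ each. The permutation $(13)(24)$ contributes $c^2\int_{u,u'\ge0,\,u+u'\le1}(1-cu)(1-cu')$. Each of the six $4$-cycles contributes $c^3+O(c^4)$.
* For $h=5$, choose one of ten transpositions and one of two orientations of the remaining $3$-cycle. The transposition $(l\,l')$ requires the $l$th and $l'$th increments to cancel. The coefficient of $c^3$ is $1$ for the five cyclically adjacent pairs, $2/3$ for $(24)$, and $1/2$ for the other four.
* For $h=6$, there are fifteen pairings. The coefficient of $c^3$ is $1$ for the five without a crossing and $2/3$ for $(16)(24)(35)$. It is $1/2$ for the other five with one crossing, and $1/3$ for the remaining four.

Up to $O(c^4)$, we thus have
$$m_3=2c^2-\tfrac23c^3,\qquad m_4=\tfrac52c^2+\tfrac{17}3c^3,\qquad m_5=\tfrac{46}3c^3,\qquad m_6=\tfrac{19}2c^3 .$$

By Step 3, $\int(x^{-2}-(x+\lambda)^{-2})\,d\nu_c\le C\lambda^{1/2}$. Taking $\lambda=c^8$ gives
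$$\int_{x<1/2}x^{-2}d\nu_c\le C\lambda^{1/2}+\lambda^{-2}2^{40}m_{40}=O(c^4).$$
We may therefore integrate the Taylor polynomials of degree seven of $x^{-1}$ and $x^{-2}$ at $x=1$, with error $O(c^4)$. The result is
$$\int x^{-1}d\nu_c=1+c+\tfrac12c^2+\tfrac12c^3+O(c^4),\qquad\int x^{-2}d\nu_c=1+3c+\tfrac92c^2+\tfrac{11}2c^3+O(c^4).$$
Part (ii) follows. $\square$

**Proof of Proposition 3.5.** Let $s=2K+1$, let $\varepsilon$ and $\varepsilon'$ be independent standard white noises, and put
$$y_t=6^{-1/2}\Big(\varepsilon_t'+\sum_{j=0}^4\varepsilon_{t-js}\Big).$$
The spectral density lies in $\mathcal F(6)$, and $\Gamma_K=I$. So $\rho^2(p)=1+|\beta(p)|^2$, and the minimum is $\rho^2(0)=1$.

The autocovariance at lag $js$ is $(5-|j|)/6$ for $1\le|j|\le4$, and it vanishes at all other non-zero lags. The squared autocovariances sum to $8/3$. With $x=y$, Wick's formula gives $E|\hat\gamma|^2=8c/3+O(c^2)+o(1)$. Lemma A.6 applies with $\tau=1$ and gives $\hat\gamma'(X'X/n-I)\hat\gamma=O_P(c^{3/2})$.

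Both $|\hat\gamma|^2$ and $\hat\gamma'X'X\hat\gamma/n$ are polynomials in $e_0'S_K^he_0$, $h\le3$. They therefore concentrate, by Lemma A.5. With probability tending to one,
$$\mathrm{RSS}(K)/n\le|Y-X\hat\gamma|^2/n\le1-8c/3+Cc^{3/2}.$$
Each of the five factors is at least one, and equals $1+2c+O(c^2)+o(1)$ at $p=K$. Thus $\mathrm{RSS}(\hat p)/n\le1-2c/3+Cc^{3/2}$.

On the other hand, $|Y|^2/n\to1$ and
$$|Y|^2/n-\mathrm{RSS}(\hat p)/n=\hat\gamma'\beta(\hat p)\le|\hat\gamma|\,|\beta(\hat p)| .$$
Hence $|\beta(\hat p)|^2\ge c/6-Cc^{3/2}\ge c/7$ for small $c$. $\square$

**Proof of Theorem 4.1.** We construct two priors on $\mathcal G$ under which the data have exactly the same law.

Let $\theta_j=\pi(j-\frac12)/L$ for $j=1,\dots,L$. Let $F_j$ be Hermitian $2\times2$ matrices with $\|F_j-I\|\le1/3$. Take independent circular complex Gaussian vectors $z_j$ with covariances $F_j$, and an independent standard bivariate white noise $\varepsilon_t$. Put
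$$(y_t,x_t)'=\varepsilon_t+\sqrt{2/L}\sum_{j=1}^L\operatorname{Re}(z_je^{it\theta_j}).$$
For $|h|\le L$, the autocovariance matrix is
$$2I\,\mathbf 1\{h=0\}+\frac1L\sum_j\operatorname{Re}\big((F_j-I)e^{ih\theta_j}\big). \tag{18}$$

Let $\mathcal K_m$ be the Fejér kernel with Fourier coefficients $(1-|h|/m)_+$, and let $\mathcal V=2\mathcal K_{2L}-\mathcal K_L$. The spectral density matrix
$$2I+\frac1{2L}\sum_j\big[(F_j-I)\mathcal V(\omega-\theta_j)+(\bar F_j-I)\mathcal V(\omega+\theta_j)\big]$$
has the autocovariances (18) for $|h|\le L$. Both Fejér kernels average to one over the $2L$ points $\omega\pm\theta_j$, so the eigenvalues of this matrix lie in $[1,3]$. The observed stretch therefore has the law of a stretch from a member of $\mathcal G$.

Now let the $F_j$ be i.i.d., with one of two laws:

* Under the first prior, $F_j=(1+U/3)I$, where $U$ is uniform on $[-1,1]$.
* Under the second prior, $F_j=I+(2uu^*-I)/3$, where $u$ is uniform on the unit sphere of $\mathbb C^2$.

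For each unit vector $b$, the variable $|b^*u|^2$ is uniform on $[0,1]$. Hence $b^*F_jb$ has the same law under both priors. The unconditional characteristic function of $z_j$ is $b\mapsto E\exp(-b^*F_jb/4)$. So the $z_j$, and with them the data, have the same law under both priors.

It remains to compare the prediction errors. Below, $O_P(\cdot)$ is uniform in small $c$ as $n\to\infty$. By (18), each sum in (15), with $\tau=2$, is a sum of independent, centered, bounded terms. Their squared bounds add up to $O(K/L)$, by Parseval's identity. Thus (15) follows from Hoeffding's inequality, and Lemma A.6 applies.

Take $G=I$ and $\lambda=c^{1/4}$. Since $\beta^\lambda=(X'X/n+\lambda I)^{-1}\hat\gamma$, Lemma A.6 gives $\beta^\lambda=\hat\gamma/2+O_P(c^{3/4})$. Apply Proposition A.4 conditionally on the $F_j$, with $r=\epsilon=1/2$ and $B=3$. This gives $\beta^0=\hat\gamma/2+O_P(c^{5/8})$.

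Let $\gamma=(\gamma_1,\dots,\gamma_K)'$. By (18), the variance $\gamma_0^y$ of $y_t$ given the $F_j$ tends to $2$ in probability. By (F3), $\hat\gamma'\gamma-|\gamma|^2\to0$ in probability. Using Lemma A.6 once more, we find
$$\rho^2=\gamma_0^y-2\gamma'\beta^0+\beta^{0\prime}\Gamma^x\beta^0=2+\tfrac12|\hat\gamma|^2-|\gamma|^2+O_P(c^{9/8})+o_P(1). \tag{19}$$

Under the first prior, $\gamma=0$. Under the second, the off-diagonal entry of $F_j$ is circularly symmetric with mean squared modulus $2/27$. So $E|\gamma|^2=K/(27L)$. Also, $|\gamma|^2$ is a quadratic form in $L$ independent, centered, bounded vectors, and its matrix has operator norm $O(1/L)$. Its variance is therefore $O(1/L)$. Hence $|\gamma|^2\ge c/28$ with probability tending to one, if $c$ is small.

Fix $c$ so small that, under each prior, the remainder in (19) is at most $c/200$ in absolute value with limiting probability at least $0.9$. Given an estimator $\hat E$, consider the statistic $2+\frac12|\hat\gamma|^2-\hat E$. On the event just described, the inequality $|\hat E-\rho^2|\le c/100$ forces this statistic to be at most $0.015c$ under the first prior. Under the second prior, it forces the statistic to be at least $0.02c$, up to an event of vanishing probability.

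The statistic has the same law under both priors. So the two probabilities of $|\hat E-\rho^2|\le c/100$ sum to at most $1.2+o(1)$. Under one of the priors, the error probability is then at least $0.4-o(1)$. $\square$
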